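# Inverse-Optimal Fixed-Time Consensus on a Directed Chain: A Uniformly Positive Cost Forces Exponential Gain or Settling Time for Static Protocols

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the price of a positive running cost in distributed inverse-optimal fixed-time control of a directed chain of $N\ge2$ scalar integrators. Each follower applies its own continuous static function of its local error. The network cost may contain a state–control cross term, and its control weight is at most the identity. It has *margin* $\sigma$ if it is at least $\sigma\|u\|^2$. Performance is measured by the product $\Lambda$ of the settling time and the first follower's peak input on unit errors. The best margin available from a sum of local value functions is exactly $1/N$. For arbitrary value functions and nondecreasing laws, the least $\Lambda$ at margin $\sigma\in(0,1)$ is $(1-\sigma)^{-\Theta(N)}$ up to a constant factor, uniformly in $\sigma$. Two-power laws attain this order. Without monotonicity, $\ln\Lambda\ge\sigma^{3/2}(N-1)/75-1$, and margin one is impossible.

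## I. Introduction

Inverse-optimal design starts from a stabilizing feedback and constructs a cost that it minimizes. Vu and Doan [1] apply this approach to fixed-time leader–follower consensus on directed graphs. Each follower receives a value function of its local error and a running cost with a state–control cross term. Both [1] and the later single-system study [2] allow this cost to be negative. A natural improvement would be a distributed protocol that minimizes a network cost whose positivity does not deteriorate as the network grows.

Positivity matters because unrestricted cross terms make optimality a weak property [3]. The classical robustness of optimal regulators comes from a dissipation inequality [4], [5], and its extension to cross-weighted costs requires a bound on the cross term [6]. For networks, Hengster-Movric and Lewis [7] and Zhang et al. [8] give graph conditions under which linear protocols are globally inverse optimal. These conditions concern the existence of a quadratic cost. They do not say how positivity and settling time must trade off with network size.

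The closest lower bounds come from string stability. Seiler et al. [9], Middleton and Braslavsky [10], and Pates and Yamamoto [11] treat linear controllers. Farnam and Sarlette [12] allow nonlinear controllers for double integrators, but require identical controllers and a fixed sampling period. Heterogeneity can remove such obstructions: Pates [13] bounds amplification along a platoon by separating the time scales of linear controllers geometrically.

The remaining question is whether nonlinear laws, chosen separately for each follower, can combine a uniformly positive cost with fast convergence at moderate gain. This paper answers it for static laws on the directed chain, which is the topology simulated in [1]. The agents have no drift, so the obstruction is present even with exact identification and exact learning.

There are four contributions. First, the best margin obtainable from a sum of local value functions is shown to be $1/N$ for every protocol. Second, any fixed positive margin is shown to force an exponentially large product of gain and settling time, for arbitrary continuous laws. Third, for nondecreasing laws the exponent is raised to its correct order. Under a power bound on the first law, this result extends to compact domains and practical convergence. Fourth, a two-power protocol is constructed that matches the exponent up to a constant factor.

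*Notation:* $\|\cdot\|$ and $\|\cdot\|_\infty$ are the Euclidean and maximum norms, $I$ is the identity matrix, and $\mathbf 1$ is the all-one vector. Write $\operatorname{sig}^p(s)=|s|^p\operatorname{sgn}s$ and $s_+=\max\{s,0\}$. For a periodic function $f$, $\langle f\rangle$ is its mean and $\operatorname{osc}f=\max f-\min f$.

## II. Preliminaries and Problem Formulation

### A. Preliminaries

A $C^1$ function is a *subsolution* of $\dot\xi=F(t,\xi)$ if $\dot\xi\le F(t,\xi)$, and a *supersolution* if the reverse inequality holds. The following facts are standard.

**Lemma 1 (Scalar comparison).** Let $F$ be continuous, and nonincreasing in $\xi\in\mathbb R$.

(i) A subsolution that starts at or below a supersolution remains at or below it.

(ii) Suppose that $F$, a subsolution $\underline\xi$, and finitely many supersolutions $\bar\xi_j\ge\underline\xi$ are $P$-periodic in $t$. Then there is a $P$-periodic solution with $\underline\xi\le\xi\le\min_j\bar\xi_j$.

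*Proof.* See Appendix A. ∎

### B. Problem Formulation

Consider a leader $x_0\equiv0$ and $N\ge2$ scalar followers with
$$\dot x_i=u_i,\qquad e_i=x_i-x_{i-1},\qquad i=1,\dots,N. \tag{1}$$

**Assumption 1 (Static local laws).** A *protocol* is a feedback $u=k(x)$ with $k_i(x)=-\phi_i(e_i)$, where $\phi_i$ is continuous and $s\phi_i(s)>0$ for $s\ne0$.

The laws may depend on $i$ and $N$, and need not be odd or Lipschitz. A protocol is *monotone* if every $\phi_i$ is nondecreasing. Put $\Phi_i(s)=\int_0^s\phi_i$.

**Definition 1 (Normalized settling time).** Let $T$ be the least time after which every closed-loop solution, from every initial state, is zero. The protocol is *fixed-time* [14] if $T<\infty$. Define
$$U=\max_{|s|\le1}|\phi_1(s)|,\qquad \Lambda=TU.$$

Multiplying all laws by a constant changes $T$ but leaves $\Lambda$ unchanged. Starting from $x_1=1$ shows that $\Lambda\ge1$.

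Consider running costs
$$\ell(x,u)=L_1(x)u+L_2(x)+u^\top R(x)u,\qquad 0\prec R(x)\preceq I. \tag{2}$$
After scaling, any positively weighted sum of the local costs of [1] has this form with constant $R$.

**Definition 2 (Margin).** A protocol has *margin* $\sigma\in(0,1]$ if there are a cost (2) and a positive definite $C^1$ value function $V$ such that, for every $x$,

- $\ell(x,u)\ge\sigma\|u\|^2$ for all $u$;
- the Hamiltonian $\ell(x,u)+\nabla V(x)^\top u$ has minimum zero, attained at $u=k(x)$.

The second condition is the Hamilton–Jacobi–Bellman equation. It makes $k$ optimal among inputs that drive the state to zero. Throughout, $\rho=\sqrt{1-\sigma}$. The next lemma is a form of the classical link between optimality and dissipativity [4]–[6].

**Lemma 2 (Equivalent forms of the margin).** A protocol has margin $\sigma$ with value function $V$ if and only if
$$\nabla V(x)^\top u\le\|u-k(x)\|^2-\sigma\|u\|^2\qquad\text{for all }x,u, \tag{3}$$
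or equivalently
$$\|k+\tfrac12\nabla V\|\le\rho\|k\|. \tag{4}$$
In that case one can take $R=I$. The protocol is then also optimal for a cost with $L_1=0$, $L_2\ge0$ and $\frac{1-\rho}{1+\rho}I\preceq R(x)\preceq I$.

*Proof.* Under Definition 2 the Hamiltonian equals $(u-k)^\top R(u-k)$, which gives (3). Conversely, if (3) holds, take $\ell=\|u-k\|^2-\nabla V^\top u$. Inequality (3) reads
$$\rho^2\|u\|^2-(2k+\nabla V)^\top u+\|k\|^2\ge0,$$
and this holds for all $u$ exactly when (4) does.

For the last claim, let $x\neq0$, put $g=-k-\frac12\nabla V$, and define
$$S=\frac{gk^\top+kg^\top-(k^\top g)I}{\|k\|^2}.$$
Then $Sk=g$. The eigenvalues of $S$ are among $\pm\|g\|/\|k\|$ and $-k^\top g/\|k\|^2$, so $\|S\|\le\rho$. Take $R=(I+S)/(1+\rho)$, $R(0)=I$, and $\ell=k^\top Rk+u^\top Ru$. With value function $V/(1+\rho)$, the Hamiltonian is $(u-k)^\top R(u-k)$. ∎

By (4), multiplying all laws by a positive constant preserves the margin.

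## III. Energy Identity and Local Value Functions

For any motion of (1), put $u_0=0$ and define the *forward* and *reversed defects*
$$d_i=u_i+\phi_i(e_i),\qquad b_i=u_{i-1}+\phi_i(e_i).$$
Thus $d=u-k(x)$. Since $\dot e_i=u_i-u_{i-1}$,
$$d_i^2-b_i^2=u_i^2-u_{i-1}^2+2\tfrac{d}{dt}\Phi_i(e_i). \tag{5}$$
Summing over the first $n$ links gives
$$\sum_{i\le n}d_i^2=u_n^2+\sum_{i\le n}b_i^2+2\frac d{dt}\sum_{i\le n}\Phi_i(e_i). \tag{6}$$

**Theorem 1 (Exact margin of local value functions).**

(i) Every protocol has margin $1/N$ with
$$V=\frac2N\sum_{i=1}^N(N+1-i)\Phi_i(e_i).$$

(ii) Let $V$ be a finite sum of nonnegative $C^1$ terms, each vanishing at zero and depending on at most $r<N$ consecutive errors. If a protocol has margin $\sigma$ with $V$, then $\sigma\le r/N$.

In particular, the best margin with $V=\sum_iV_i(e_i)$ and positive definite $V_i$ is exactly $1/N$.

*Proof.* For (i), discard the $b_i^2$ in (6) and average over $n=1,\dots,N$. This gives $\dot V\le\|d\|^2-\|u\|^2/N$, which is (3).

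For (ii), choose a small $v>0$ and a state with $e_1=\dots=e_r=0$ and $\phi_i(e_i)=v$ for $i>r$. The input $u=-v\mathbf 1$ changes only $e_1$. Every term of $V$ that involves $e_1$ is at its minimum, so $\nabla V^\top u=0$. Then (3) gives $0\le rv^2-\sigma Nv^2$. ∎

A margin independent of $N$ therefore needs a nonlocal value function. The next lemma gives a test that does not depend on the form of $V$.

**Lemma 3 (Periodic test motions).** Suppose that the protocol has margin $\sigma$. If $x_1,\dots,x_n$, with $n\le N$, are Lipschitz and have a common period, then
$$\sigma\sum_{i\le n}\langle u_i^2\rangle\le\sum_{i\le n}\langle d_i^2\rangle=\langle u_n^2\rangle+\sum_{i\le n}\langle b_i^2\rangle. \tag{7}$$

*Proof.* Let the remaining followers start at zero and obey the protocol, so their forward defects vanish. Solutions exist by Peano's theorem, and the sign condition bounds them by $\max|x_n|$. Integrate (3) over $[0,t]$, use $V\ge0$, divide by $t$, and let $t\to\infty$. This proves the inequality. The equality is the mean of (6). ∎

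## IV. Lower Bounds on the Settling Time

### A. Continuous Laws

**Theorem 2 (Exponential bound for all protocols).** Let a fixed-time protocol have margin $\sigma$. Then:

(i) $\ln\Lambda\ge\sigma^{3/2}(N-1)/75-1$.

(ii) If $0<\rho\le1/16$, then $\Lambda\ge(4\rho)^{-(N-1)}$. No fixed-time protocol has margin one.

*Proof of (i).* Scale the laws so that $U<1$. It suffices to prove the bound for $T$, because $U$ can be taken arbitrarily close to one.

Let $\alpha_i,\beta_i$ be the least positive numbers with $\phi_i(-\alpha_i)=-1$ and $\phi_i(\beta_i)=1$. They exist because a law that is bounded on a half-line cannot be fixed-time. Also $\alpha_1,\beta_1>1$. Put
$$A_i=\sum_{j\le i}\alpha_j,\qquad B_i=\sum_{j\le i}\beta_j,\qquad S_i=A_i+B_i.$$

*Step 1: $T\ge S_N/2$.* Temporarily freeze $\phi_i$ at its endpoint values outside $[-\alpha_i,\beta_i]$. All speeds are then at most one, and $e_i$ cannot move away from this interval when outside it. A solution starting from $e_i=-\alpha_i$ for all $i$ therefore stays in these intervals and solves the original system. Since $x_N(0)=-A_N$, one has $T\ge A_N$. Likewise $T\ge B_N$.

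*Step 2: a growing pulse.* Let $\varepsilon=\sqrt\sigma/2$ and $\theta=1+\varepsilon$, and consider
$$x_i(t)=\big(\min\{\theta t-A_i,\;B_i-t\}\big)_+ .$$
This formula gives $x_0=0$ and $-\alpha_i\le e_i\le\beta_i$. Hence $|d_i|\le\theta+1\le5/2$. The pulse $x_i$ is positive for a time $W_i=(B_i-A_i/\theta)_+$, and $\int u_i^2\,dt\ge W_i$.

Whether $x_i$ is zero, rising or falling is determined by the position of $t$ relative to $A_i/\theta$, $S_i/(1+\theta)$ and $B_i$. Thus $x_{i-1}$ and $x_i$ are on the same branch outside a set of measure at most $\frac32(\alpha_i+\beta_i)$. On a common rising branch $d_i=\varepsilon$. On a common falling or zero branch $d_i=0$. Consequently,
$$\int d_i^2\,dt\le\varepsilon^2W_i+\tfrac{75}{8}(\alpha_i+\beta_i).$$
Extend the first $n$ pulses periodically from $[0,B_n]$. Lemma 3 gives
$$\tfrac34\sigma\sum_{i\le n}W_i\le\tfrac{75}{8}S_n .$$
The negative pulses $-(\min\{\theta t-B_i,A_i-t\})_+$ give the same inequality for $W_i'=(A_i-B_i/\theta)_+$. Since $W_i+W_i'\ge(1-1/\theta)S_i\ge\sqrt\sigma\,S_i/3$, addition yields
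$$\gamma\sum_{i\le n}S_i\le S_n\quad(1\le n\le N),\qquad \gamma=\sigma^{3/2}/75. \tag{8}$$

*Step 3: iteration.* For $Z_n=\sum_{i\le n}S_i$, (8) gives $Z_n\ge Z_{n-1}/(1-\gamma)\ge e^\gamma Z_{n-1}$. Let $m=\lceil1/\gamma\rceil$. If $N\ge m$, then
$$S_N\ge\gamma Z_N\ge\gamma e^{\gamma(N-m)}mS_1\ge2e^{\gamma(N-1)-1}.$$
If $N<m$, the same bound follows from $S_N\ge2$. Step 1 completes the proof. ∎

*Proof of (ii).* Fix $j<N$ and hold $x_1,\dots,x_{j-1}$ at zero. Let $z=(x_j,x_{j+1})$ and $\hat k=(k_j,k_{j+1})$. Move $z$ around a closed polygon at speed $(\|\hat k\|+\eta)/\rho$, where $\eta>0$. By Lemma 3,
$$2\oint\hat k^\top dz\le\int\big(\rho^2\|\dot z\|^2+\|\hat k\|^2\big)dt\le2\rho\oint(\|\hat k\|+\eta)\,\|dz\|.$$
Letting $\eta\to0$ gives
$$\oint\hat k^\top dz\le\rho\oint(|k_j|+|k_{j+1}|)\,\|dz\|. \tag{9}$$

Put $Q_i=\Phi_i(1)+\Phi_i(-1)$ and use the triangle $(0,0)\to(1,0)\to(0,1)\to(0,0)$. Along it, $e_{j+1}$ moves from $0$ to $-1$ to $1$ to $0$. Since $k_j$ depends only on $x_j$, the left side of (9) is
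$$-\tfrac12\big(\Phi_{j+1}(1)-\Phi_{j+1}(-1)\big)+\Phi_{j+1}(1)=\tfrac12Q_{j+1}.$$
The integral on the right is $(1+\sqrt2)\Phi_j(1)+(1+1/\sqrt2)Q_{j+1}$. Adding the inequality for the negated triangle gives
$$Q_{j+1}\le\rho\big[(1+\sqrt2)Q_j+(2+\sqrt2)Q_{j+1}\big].$$
For $\rho\le1/16$, this implies $Q_{j+1}\le4\rho Q_j$.

Finally, $Q_1\le2U$. Displacing only the last follower and applying Cauchy–Schwarz gives $T\ge\int_0^1ds/\phi_N(s)\ge1/\Phi_N(1)$. The negative side is the same, so $Q_N\ge2/T$. The bound follows. Margin one implies every smaller margin, so letting $\rho\to0$ excludes it. ∎

### B. Nondecreasing Laws

Theorem 2(i) has content only when $\sigma$ is at least of order $N^{-2/3}$, whereas Theorem 1 provides only $1/N$. This subsection closes the gap for monotone protocols.

By Lemma 3, a wave that is cheap to produce must be damped within $O(1/\sigma)$ further links. Read against the direction of the chain, the damped wave grows. Its troughs then serve as barriers that squeeze any slightly larger signal into a range already known to be cheap. The use of reversed relaxation to create a fluctuation cheaply is familiar from macroscopic fluctuation theory [15]. Here it enters through (5).

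Fix a base period. A *signal* is a $C^1$ function with a period that is a rational multiple of it. Any finite set of signals has a common period.

**Definition 3 (Reachable interval).** A compact interval $J$ is *reachable at follower $n$ with cost $c$* if, for every signal $y$ with values in $J$, there are signals $x_1,\dots,x_n$ with values in $J$ such that
$$x_n=y,\qquad\sum_{i\le n}\langle b_i^2\rangle\le c.$$

**Lemma 4 (Enlargement of a reachable interval).** Let a monotone protocol have margin $\sigma$. Let $J$, of length $A>0$, be reachable at follower $n$ with cost $c$. Let $P=2\pi/\omega$ be a positive rational multiple of the base period, and put $E=A^2\omega^2/8$. Suppose that an integer $M\le N-n$ satisfies
$$\sigma(M+1)\ge20(1+c/E). \tag{10}$$
Then:

(i) $\omega T>2$.

(ii) Some interval $J'\supset J$ of length $9A/8$ is reachable at follower $n+M$ with cost $c+3E$.

*Proof.* Links $n+1,\dots,n+M$ involve only differences of states. When working on them, measure states from the left endpoint of $J$, so that $J=[0,A]$.

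*Step 1: a damped wave.* Let $w_n(t)=\frac A2(1+\cos\omega t)$. Applying Lemma 1(ii) successively, with the constants $0$ and $A$, gives $P$-periodic solutions of
$$\dot w_i=-\phi_i(w_i-w_{i-1}),\qquad0\le w_i\le A,\qquad n<i\le n+M.$$
Put $E_i=\langle\dot w_i^2\rangle$, so $E_n=E$. Let $b_i^w=\dot w_{i-1}+\phi_i(w_i-w_{i-1})$. By (5),
$$\langle(b_i^w)^2\rangle=E_{i-1}-E_i. \tag{11}$$
In particular, $E_i$ is nonincreasing.

Reachability supplies upstream signals that end in $w_n$. By (6), their mean squared forward defects sum to at most $E+c$. The next $M$ forward defects vanish. Lemma 3 therefore gives $\sigma(M+1)E_{n+M}\le E+c$, and (10) yields $E_{n+M}\le E/20$. Hence
$$\operatorname{osc}w_{n+M}\le\frac12\int_0^P|\dot w_{n+M}|\,dt\le\frac\pi\omega\sqrt{\frac E{20}}=\frac{\pi A}{\sqrt{160}}<\frac A4. \tag{12}$$

*Step 2: proof of (i).* Suppose that $\omega T\le2$. On $[-T/2,T/2]$ one has $w_n\ge\gamma:=\frac A2(1+\cos1)$. If follower $n$ is frozen at $\gamma$, all later followers reach $\gamma$ within time $T$, because their motion is a translate of a closed-loop motion with $x_1=\dots=x_n=0$.

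Start this comparison motion from the values $w_i(-T/2)$. Applying Lemma 1(i) link by link gives $w_{n+M}(T/2)\ge\gamma$. The same argument at a trough gives $\min w_{n+M}\le\frac A2(1-\cos1)$. Thus $\operatorname{osc}w_{n+M}\ge A\cos1>A/2$, contrary to (12).

*Step 3: barriers.* The reflection $x\mapsto A-x$, $\phi_i(s)\mapsto-\phi_i(-s)$ on links $n+1,\dots,n+M$ preserves monotonicity and squared defects. It shifts $w_n$ by half a period. One may therefore assume that the midpoint of the range of $w_{n+M}$ is at least $A/2$. Then $w_{n+M}\ge3A/8$ by (12). Define
$$z_i^j(t)=w_i(t+jP/3)+\tfrac34A,\qquad j=0,1,2.$$
Among three equally spaced phases, one has cosine at most $-1/2$. Hence
$$z_i^j\ge\tfrac34A,\qquad z_{n+M}^j\ge\tfrac98A,\qquad\min_jz_n^j\le A. \tag{13}$$
Put $f_i(t)=\max_j|b_i^w(t+jP/3)|$. By (11),
$$\sum_{i=n+1}^{n+M}\langle f_i^2\rangle\le3E. \tag{14}$$

*Step 4: proof of (ii).* Let $J'=[0,9A/8]$, and let $x_{n+M}=y$ be any signal with values in $J'$. By descending induction on $i$, we construct signals satisfying
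$$0\le x_i\le\min\{\tfrac98A,\;z_i^0,\;z_i^1,\;z_i^2\},\qquad n\le i\le n+M. \tag{15}$$
For $i=n+M$, this follows from (13).

Suppose that $x_i$ satisfies (15), with $i>n$. Let $h(\xi)=\min\{1,4\xi_+/(3A)\}$ and consider
$$-\dot\xi=F(t,\xi):=\phi_i(x_i(t)-\xi)-f_i(t)h(\xi). \tag{16}$$
The function $F$ is continuous, periodic in $t$, and nonincreasing in $\xi$. Lemma 1 therefore applies in reversed time. The constant $0$ is a subsolution because $F(t,0)\ge0$. The constant $9A/8$ is a supersolution because $F(t,9A/8)\le0$. Each $z_{i-1}^j$ is also a supersolution, since $h(z_{i-1}^j)=1$ and
$$-\dot z_{i-1}^j=\phi_i(z_i^j-z_{i-1}^j)-b_i^w(t+jP/3)\ge\phi_i(x_i-z_{i-1}^j)-f_i .$$
Lemma 1(ii) gives a signal $x_{i-1}$ that solves (16) and satisfies (15). The reversed defect on this link is $b_i=f_i\,h(x_{i-1})$, so $b_i^2\le f_i^2$.

At the end of the induction, (13) and (15) show that $x_n$ takes values in $J$. Undo the reflection if one was made. Reachability of $J$ supplies $x_1,\dots,x_{n-1}$ at cost at most $c$. By (14), the new links add at most $3E$. ∎

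**Theorem 3 (Exponent of order $\sigma N$).** Every monotone fixed-time protocol with margin $\sigma$ satisfies
$$\Lambda\ge\tfrac12\exp\big(10^{-4}\sigma(N-1)\big).$$

*Proof.* Take $a>0$, $v\ge\phi_1(a)$, and a rational $r\in(1,9/8)$. Put
$$\delta=\frac{r^2-1}{3},\qquad M=\Big\lfloor\frac{20(1+1/\delta)}{\sigma}\Big\rfloor,\qquad K=\Big\lfloor\frac{N-1}{M}\Big\rfloor,$$
and
$$a_j=(9/8)^ja,\qquad c_j=r^{2j}v^2,\qquad\omega_j=\sqrt{8\delta c_j}/a_j.$$
The ratios of these frequencies are rational, so $2\pi/\omega_0$ can serve as the base period.

Since $b_1=\phi_1(x_1)$, the interval $[0,a]$ is reachable at follower $1$ with cost $c_0$. Apply Lemma 4 for $j=0,\dots,K-1$ with $n=1+jM$, $A=a_j$, $c=c_j$ and $\omega=\omega_j$. At each stage $E=\delta c_j$, so (10) holds and $c_j+3E=c_{j+1}$.

If $K\ge1$, the last application gives $T\omega_{K-1}>2$. Since $8\delta<1$,
$$\frac{Tv}{a}\ge2\Big(\frac9{8r}\Big)^{K-1}. \tag{17}$$

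Now choose $a=1$, $v=U$ and $r=17/16$. Then $\delta=11/256$ and $M\le500/\sigma$. Inequality (17) gives $\Lambda\ge(18/17)^K$, which also holds for $K=0$. The claim follows from $K+1\ge\sigma(N-1)/500$ and $\ln(18/17)>1/20$. ∎

The guarantees of [1] are practical and hold on a compact domain. The obstruction persists under both relaxations.

**Corollary 1 (Compact domain and practical convergence).** Let $0<p\le1$. Suppose that a monotone protocol satisfies the following conditions.

- Inequality (3) holds for $\|x\|_\infty\le1$ and all $u$.
- $|\phi_1(s)|\le G|s|^p$ for $|s|\le1$.
- Every solution with $\|x(0)\|_\infty\le1$ has $\|x(\tau)\|_\infty\le1/8$.

Then $G\tau\ge C_p^{-1}\exp\big(\sigma(N-1)/C_p\big)$, where $C_p>0$ depends only on $p$.

*Proof.* Fix a rational $r\in(1,(9/8)^p)$ in the preceding proof. If $K=0$, then $\sigma(N-1)$ is bounded in terms of $p$, and the first follower alone gives $G\tau\ge7/8$.

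Otherwise take $a=(8/9)^{K-1}$ and $v=Ga^p$. The intervals up to stage $K-1$ contain zero and have length at most one. Lemma 3 is therefore used only inside the unit box. At the last stage $A=1$. If $\omega_{K-1}\tau\le2$, Step 2 of Lemma 4 gives an oscillation of at least $\cos1-\frac28>\frac14$, contrary to (12). Thus (17) holds with $\tau$ in place of $T$, and
$$G\tau\ge2\big((9/8)^p/r\big)^{K-1}.$$
Finally, $K+1\ge\sigma(N-1)/(20(1+1/\delta))$. ∎

**Remark 1 (Other followers and error scales).** Hold the first $j-1$ followers at zero and rescale the states by $a>0$. Theorems 2 and 3 then bound $T\max_{|s|\le a}|\phi_j(s)|/a$ from below, with $N-j$ in place of $N-1$. The large gain is therefore needed at every error scale.

## V. A Matching Two-Power Protocol

Fix $0<p<1<q$ and let
$$\varphi=\operatorname{sig}^p+\operatorname{sig}^q,\qquad T_0=\int_0^\infty\frac{ds}{\varphi(s)}\le\frac1{1-p}+\frac1{q-1}.$$
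The decay exponents $\mu,\nu$ of [1] correspond to $p=2\mu-1$ and $q=2\nu-1$.

The construction separates time scales geometrically, as [13] does for linear controllers, but only once per block. Split the chain into consecutive blocks $\mathcal C_0,\dots,\mathcal C_{K-1}$ of $m$ followers, with the last possibly shorter. Call the first follower of a block its *head*. For $\varepsilon\in(0,1]$, put $\lambda=4(12q)^q\varepsilon^{-q-1}$ and
$$\phi_i=g_i\varphi,\qquad g_i=\begin{cases}\lambda^{-r},&i\text{ is the head of }\mathcal C_r,\\ m^{q+1}\lambda^{-r},&i\text{ is another member of }\mathcal C_r.\end{cases} \tag{18}$$

For the analysis, set $\tilde e_i=x_i$ and $\vartheta_i=1$ for heads. For other followers, set $\tilde e_i=e_i$ and $\vartheta_i=1/m$. Write $\|u\|_\vartheta^2=\sum_i\vartheta_iu_i^2$ and $\tilde k_i=-\phi_i(\tilde e_i)$. Thus $\tilde k$ is the feedback that would result if every head measured the leader.

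**Lemma 5 (Decoupling of the blocks).** For every state, $\|k-\tilde k\|\le2\varepsilon\|k\|_\vartheta$.

*Proof.* See Appendix B. ∎

**Theorem 4 (Construction).** For every $N\ge2$ and $\sigma\in(0,1)$, some protocol of the form (18) has margin $\sigma$, has all $g_i\le N^{q+1}$, and satisfies
$$\Lambda\le8T_0(1-\sigma)^{-C_q(N-1)},$$
where $C_q$ depends only on $q$.

*Proof.* Once follower $i-1$ has settled, follower $i$ settles within time $T_0/g_i$. Hence $T\le2T_0\sum_{r<K}\lambda^r\le4T_0\lambda^{K-1}$. Since $U=2$,
$$\Lambda\le8T_0\lambda^{K-1},\qquad K-1=\lfloor(N-1)/m\rfloor. \tag{19}$$

*Case $\sigma>1/9$.* Take $m=1$, $\varepsilon=\rho/2$ and $V=2\sum_i\Phi_i(x_i)$. Then $\frac12\nabla V=-\tilde k$, so Lemma 5 gives (4). In this range $\ln\lambda\le C_q\ln\frac1{1-\sigma}$, and (19) gives the claim.

*Case $\sigma\le1/9$.* Take $\varepsilon=1/8$ and $m=\min\{N,\lfloor1/(9\sigma)\rfloor\}$. For a follower $n$ in a block $\mathcal C$, put
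$$W_n=2\sum_{i\in\mathcal C,\;i\le n}\Phi_i(\tilde e_i).$$
Apply (6) to this block, viewed as a chain attached directly to the leader. This gives
$$\nabla W_n^\top u\le\sum_{i\in\mathcal C}(u_i-\tilde k_i)^2-u_n^2.$$
The weights $\vartheta_n$ in a block sum to at most two. The positive definite $C^1$ function $W=\sum_n\vartheta_nW_n$ therefore satisfies
$$\nabla W^\top u\le2\|u-\tilde k\|^2-\|u\|_\vartheta^2.$$
Lemma 5 and $\|k\|_\vartheta\le\|u\|_\vartheta+\|d\|$ give $\|u-\tilde k\|\le\frac54\|d\|+\frac14\|u\|_\vartheta$. Consequently,
$$\nabla W^\top u\le\tfrac{25}4\|d\|^2-\tfrac34\|u\|_\vartheta^2.$$
Since $\|u\|_\vartheta^2\ge\|u\|^2/m$ and $3/(25m)\ge\sigma$, the function $V=\frac4{25}W$ satisfies (3).

Here $\lambda$ depends only on $q$. Either $m=N$ and $K=1$, or $m\ge1/(18\sigma)$. In both cases $K-1\le18\sigma(N-1)$, and (19) gives the claim. ∎

**Theorem 5 (Price of a positive running cost).** There are absolute constants $c,C>0$ such that the following hold for every $N\ge2$. Both infima are over monotone fixed-time protocols for (1).

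(i) For $\sigma\in(0,1)$, the protocols with margin $\sigma$ satisfy
$$\tfrac12(1-\sigma)^{-c(N-1)}\le\inf\Lambda\le C(1-\sigma)^{-C(N-1)}.$$

(ii) For $\chi\ge2$, consider the protocols that satisfy the Hamilton–Jacobi–Bellman condition of Definition 2 for a cost with $L_1=0$, $L_2\ge0$ and $\chi^{-1}I\preceq R(x)\preceq I$. They satisfy
$$\tfrac12e^{c(N-1)/\chi}\le\inf\Lambda\le Ce^{C(N-1)/\chi}.$$

*Proof.* The upper bound in (i) is Theorem 4 with $p=1/2$ and $q=2$. If $\rho\le1/16$, Theorem 2(ii) gives $\Lambda\ge(1-\sigma)^{-(N-1)/4}$. Otherwise $\sigma<255/256$, so $\ln\frac1{1-\sigma}\le6\sigma$, and Theorem 3 gives the lower bound.

A cost as in (ii) has margin $1/\chi$, so Theorem 3 applies. For the upper bound, use (i) with $\sigma=4\chi/(1+\chi)^2\le\min\{8/9,4/\chi\}$. Then $(1-\rho)/(1+\rho)=1/\chi$, and Lemma 2 removes the cross term. ∎

In particular, the largest margin that monotone protocols can have while $\Lambda$ stays polynomial in $N$ is of order $(\ln N)/N$. Nonlocal value functions thus improve on the local ones of Theorem 1 by only a logarithmic factor in this regime.

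**Remark 2 (Role of one-way links).** With two-way links, consider the familiar gradient protocol $k=-\nabla W$, where $W=\sum_i\Phi(e_i)$ and $\Phi(s)=\int_0^s\varphi$; see [16]. It satisfies (4) with $\rho=0$ and $V=2W$, so it has margin one. Since $\varphi(e_i)=-\sum_{j\ge i}k_j$, one has $\|k\|^2\ge\max_i\varphi(e_i)^2/N$. Writing $W=N\Phi(s)$ with $s>0$ gives $\dot s\le-\varphi(s)/N^2$. Hence $T\le N^2T_0$ with unit gains. The exponential price comes from the one-way flow of information.

## VI. Conclusion

On a directed chain of integrators with static local laws, inverse-optimal fixed-time control of the type studied in [1] admits a positive network cost. With local value functions its best margin is exactly $1/N$. Any margin independent of $N$ forces exponential gain or settling time. For nondecreasing laws, the exponent has been determined up to a constant factor over the whole range of margins.

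The numerical constants were not optimized, and the one in Theorem 3 is useful only asymptotically. For nonmonotone laws and small $\sigma$, a gap remains between the exponents $\sigma^{3/2}N$ and $\sigma N$. Dynamic protocols and protocols that relay information are not covered.

## Appendix A. Proof of Lemma 1

Wherever a subsolution exceeds a supersolution, their difference has nonpositive derivative, because $F$ is nonincreasing. The positive part of the difference is therefore nonincreasing. This proves (i). It also shows that solutions are unique forward in time and depend 1-Lipschitz on their initial values.

For (ii), a solution starting in $[\underline\xi(0),\min_j\bar\xi_j(0)]$ stays between the barriers by (i), and so exists for all $t\ge0$. The time-$P$ map is a continuous map of this interval into itself. A fixed point gives the required solution. ∎

## Appendix B. Proof of Lemma 5

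For $\theta\ge1$ and $s\ge0$,
$$\varphi(\theta s)\le\theta^q\varphi(s). \tag{20}$$
Put $B=2(3q/\varepsilon)^q$. For all real $s,y$,
$$|\varphi(s+y)-\varphi(s)|\le\varepsilon|\varphi(s)|+B|\varphi(y)|. \tag{21}$$
Indeed, let $\eta=\varepsilon/(2q)$. If $|y|<\eta|s|$, then (20) places $\varphi(s+y)/\varphi(s)$ in $[(1-\eta)^q,(1+\eta)^q]\subset[1-\varepsilon,1+\varepsilon]$. Otherwise $|s|$ and $|s+y|$ are both at most $3q|y|/\varepsilon$, and (20) bounds the left side of (21) by $B|\varphi(y)|$.

For block $\mathcal C_s$, define
$$\kappa_s^2=\sum_{i\in\mathcal C_s}\vartheta_ik_i^2,\qquad y_s=\max_{i\in\mathcal C_s}|e_i|/\vartheta_i.$$
Then $\sum_{i\in\mathcal C_s}|e_i|\le2y_s$. By (18) and (20), $\lambda^{-s}\varphi(y_s)\le\kappa_s$.

The vectors $k$ and $\tilde k$ differ only at the heads of blocks $\mathcal C_r$ with $r\ge1$. For such a head $h$,
$$|x_{h-1}|\le2\sum_{s<r}y_s\le2\max_{s<r}2^{r-s}y_s\le\max_{s<r}4^{r-s}y_s.$$
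Let $\zeta=4^q/\lambda=\varepsilon/(2B)\le1/2$. Since $\tilde e_h=e_h+x_{h-1}$, (20) and (21) give
$$|k_h-\tilde k_h|\le\varepsilon|k_h|+B\max_{s<r}\zeta^{r-s}\kappa_s.$$
Moreover,
$$\sum_r\max_{s<r}\zeta^{2(r-s)}\kappa_s^2\le\frac{\zeta^2}{1-\zeta^2}\sum_s\kappa_s^2\le4\zeta^2\|k\|_\vartheta^2.$$
The triangle inequality yields $\|k-\tilde k\|\le(\varepsilon+2B\zeta)\|k\|_\vartheta=2\varepsilon\|k\|_\vartheta$. ∎
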